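# The Limits of Mini-Batch AUPRC Estimation: Optimal Bias and Twin Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic methods for the Area Under the Precision-Recall Curve (AUPRC) replace the metric by the expectation of a mini-batch statistic. Wen et al. (2022) proposed a statistic that is asymptotically unbiased at every sampling rate. Their error bound is roughly $m^{-1/2}+n^{-1/2}$ for $m$ positives and $n$ negatives per batch. We determine how far this can be improved. If the population has $\rho\ge1$ negatives per positive, the least worst-case bias of any estimator is $\Theta(\min\{1,m^{-2}+\rho n^{-2}\})$. More generally, we find the batch sizes needed for bias $\epsilon$ by estimators bounded by $B$, up to absolute constants. We then exhibit an obstruction that survives any post-processing of the batch rankings. Any two arrangements of the top $1/(200m^2)$ of the positives and $1/(200n^2)$ of the negatives extend to models whose ranked batches have exactly the same law. Both orders are optimal. Such twin models can differ in AUPRC by $\Omega(\min\{m^{-2},\rho n^{-2}\})$. This limits every learner that uses only in-batch rankings, and also two-level objectives with an auxiliary mean vector of any finite dimension.

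## 1 Introduction

AUPRC is a standard measure of ranking quality under class imbalance. It depends on the ranking of the whole population, while a stochastic algorithm sees one mini-batch at a time. Many methods therefore optimize the expectation of a batch statistic [1, 2, 3].

Wen et al. [1] observed that batch average precision is biased when the sampling rate differs from the class prior. Their algorithm, SOPRC, corrects for the prior and tracks the positive scores in an auxiliary vector. They bound its excess risk through listwise stability. That risk is the expected batch loss, so the guarantee transfers to AUPRC only up to the bias of the estimator. Their bound on this error is $\mathcal O(\sqrt{\log m/m}+\sqrt{\log m/n})$, with constants that depend on the score distribution. We know of no matching lower bound, or any lower bound on the rate that covers all estimators (see Appendix A). We therefore ask: ***how accurately can batches of a given size represent the AUPRC of a single query?***

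There are three difficulties. **(a)** Precision is singular at the top of the ranking, and the two classes meet the singularity at different scales. **(b)** Removing bias can make an estimator very large, whereas stability analysis assumes a bounded loss. **(c)** A bias lower bound says nothing about nonlinear functions of several batch averages. Moment matching handles those only for mixtures of models, which is the multi-query case. A single query requires two individual models that agree on exponentially many ranking probabilities.

For **(a)** and **(b)**, we approximate precision by a polynomial with different degrees in its two variables, and control the size of its unbiased estimator scale by scale. For **(c)**, we encode the law of a ranked batch as a product of noncommuting exponentials. We then extend an identity from quantum control [15, 16] to make two such products equal.

Our contributions are as follows.

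- We characterize the batch sizes at which bias $\epsilon$ is attainable, for every prior $\pi_+\le1/2$ and every bound $B\ge2$ on the estimator, with no logarithmic gap (Thm. 1).
- We identify the corner of the ROC curve that can be rearranged without detection by ranked batches (Thm. 2).
- We construct indistinguishable models with different AUPRC (Thm. 3). They show that processing the rankings nonlinearly cannot reduce both optimal batch sizes by more than a constant factor.

## 2 Problem Formulation

### 2.1 Preliminaries

**Notations.** Let $\pi_+\le1/2$ be the prior of the positive class, and let $\rho=(1-\pi_+)/\pi_+\ge1$. The constants $c,C,C_1,\epsilon_0$, and those implied by $\asymp$, are positive and absolute.

A *model* $\mathsf M=(P,Q)$ is a pair of atomless laws on $[0,1]$, describing the positive and negative scores. With $T(s)=P[s,1]$ and $F(s)=Q[s,1]$, its AUPRC is
$$A(\mathsf M)=\mathbb E_{s\sim P}\,\phi(T(s),F(s)),\qquad \phi(t,g)=\frac{t}{t+\rho g}.\tag{1}$$
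Note that $T(s)$ is uniform on $[0,1]$ when $s\sim P$.

A *block word* is an expression $w=Z_1^{a_1}\cdots Z_r^{a_r}$ with $Z_i\in\{X,Y\}$ and real exponents. We write $w[\alpha,\beta]$ for the result of multiplying the $X$-exponents by $\alpha$ and the $Y$-exponents by $\beta$.

A block word is a *block model* if its exponents are nonnegative and those of each letter sum to one. To realize it, take disjoint score intervals in decreasing order. On the $i$-th interval, spread mass $a_i$ uniformly, as part of $P$ if $Z_i=X$ and of $Q$ if $Z_i=Y$.

### 2.2 Stochastic Estimation of AUPRC

A batch $z$ consists of $m\ge1$ scores from $P$ and $n\ge1$ scores from $Q$, all independent. These sizes are $n^+$ and $n^-$ in [1]. An *estimator* is any Borel function $\hat f(z)$ that is integrable under every model. It may depend on $\rho$ and on the numerical scores. Its *bias* is
$$\sup_{\mathsf M}\big|\mathbb E_{\mathsf M}\hat f(z)-A(\mathsf M)\big|.$$

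The *label word* of a batch lists its labels in decreasing order of score, with $X$ for positive and $Y$ for negative.

**Definition 1 (Twins).** Two models are $(m,n)$*-twins* if their label words have the same law.

For example, $X^{1/2}YX^{1/2}$ and $Y^{1/2}XY^{1/2}$ are $(1,1)$-twins.

Let $J_i$ and $K_i$ count the positives and negatives ranked strictly above the $i$-th positive of the batch. For a table $W$, the estimator
$$\hat f_W(z)=\frac1m\sum_{i=1}^mW(J_i,K_i)\tag{2}$$
depends only on the label word. Conditioning on one positive score gives
$$\mathbb E\hat f_W=\mathbb E_{s\sim P}\,p_W(T(s),F(s)),\qquad p_W(t,g)=\mathbb E\,W\big(\mathrm{Bin}(m-1,t),\mathrm{Bin}(n,g)\big),\tag{3}$$
with independent binomials. Since the Bernstein polynomials form a basis, every polynomial of bidegree at most $(m-1,n)$ equals some $p_W$.

## 3 Optimal Bias of Stochastic AUPRC Estimators

Sec. 3.1 states the characterization and Sec. 3.2 describes an estimator that attains it. Proofs are in Appendix B.

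### 3.1 Necessary and Sufficient Batch Sizes

**Theorem 1 (Batch Size, Bias and Range).** Let $\rho\ge1$, $0<\epsilon\le\epsilon_0$ and $2\le B\le\infty$. Put $L=\log(B/\epsilon)$ and $\nu(x)=\sqrt x+x/L$.

(a) If some estimator with $|\hat f|\le B$ has bias at most $\epsilon$, then
$$m\ge c\,\nu(1/\epsilon)\qquad\text{and}\qquad n\ge c\,\nu(\rho/\epsilon).$$

(b) If $m\ge C\nu(1/\epsilon)$ and $n\ge C\nu(\rho/\epsilon)$, then such an estimator exists and can be taken of the form (2).

In particular, the least bias over all estimators is $\asymp\min\{1,\ m^{-2}+\rho n^{-2}\}$.

**Remark 1.** For constant $B$, as in Assumption 1 of [1], the thresholds are
$$m\asymp\frac1{\epsilon\log(1/\epsilon)},\qquad n\asymp\frac{\rho}{\epsilon\log(1/\epsilon)}.$$
Their ratio is the population ratio. Thus **for bounded estimators, changing the sampling rate saves at most a constant factor in batch size**. For unrestricted estimators the ratio drops to $\sqrt\rho$. However, bias $\epsilon_0$ with $n\asymp\sqrt\rho$ requires $B$ to be exponential in $\sqrt\rho$.

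**Remark 2.** The lower bound on $n$ uses models that all have the same $P$. It therefore holds even when the estimator knows the positive score distribution exactly. No auxiliary vector computed from positive scores, such as that of SOPRC, can avoid it.

### 3.2 An Optimal Estimator

For a function on $[0,1]^2$, let $\|q\|=\int_0^1\sup_g|q(t,g)|\,dt$. By (1) and (3), the bias of $\hat f_W$ is at most $\|p_W-\phi\|$.

**Lemma 1 (Approximation of Precision).** For each $d\ge1$ there is a polynomial $p_d$ of bidegree at most $(d,d\sqrt\rho)$ with $\|p_d-\phi\|\le C_1d^{-2}$. We may take $C_1\ge1$.

To control the size of the estimator we use the Bernstein–Durrmeyer operator
$$\mathcal D_kq(x)=\mathbb E\,q(U),\qquad J\sim\mathrm{Bin}(k,x),\quad U\mid J\sim\mathrm{Beta}(J+1,k-J+1).$$
Let $\mathcal D$ apply $\mathcal D_{m-1}$ in $t$ and $\mathcal D_n$ in $g$.

**Lemma 2 (Cost of Debiasing).** Let $1\le d_1\le m/8$ and $1\le d_2\le n/8$. Then $\mathcal D$ is invertible on the polynomials $q$ of bidegree at most $(d_1,d_2)$, and
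$$\|\mathcal D^{-1}q-q\|\le\big(e^{56(d_1^2/m+d_2^2/n)}-1\big)\|q\|.$$

Our estimator is (2) with $d\asymp\epsilon^{-1/2}$ and
$$W(j,k)=\mathbb E\,(\mathcal D^{-1}p_d)(U_j,V_k),\tag{4}$$
where $U_j\sim\mathrm{Beta}(j+1,m-j)$ and $V_k\sim\mathrm{Beta}(k+1,n-k+1)$ are independent. Once the table is computed, evaluating it takes one sort of the batch.

## 4 Lower Bounds via Twin Rankings

Thm. 1 concerns the expectation of one statistic. We now consider everything that the law of a ranked batch reveals. Proofs are in Appendix C.

### 4.1 Construction of Twins

Let $\mathcal A$ be the real algebra of noncommutative polynomials in $X,Y$, modulo all words with more than $m$ letters $X$ or more than $n$ letters $Y$. For a block word, put
$$S(w)=e^{a_1Z_1}\cdots e^{a_rZ_r}\in\mathcal A.$$
By the multinomial formula, a block model $w$ produces the label word $\sigma$ with probability $m!\,n!$ times the coefficient of $\sigma$ in $S(w)$. Hence block models with the same $S$ are twins.

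**Lemma 3 (Exchange Identity).** Let $a,b$ be odd real trigonometric polynomials of degrees at most $d_a,d_b$. Let $\omega>md_a+nd_b$ be an integer, and put $h=\pi/\omega$ and $\varphi_j=(j-\frac12)h$. For palindromic block words $w_0,w_1$, define $G_i(\varphi)=S(w_i[a(\varphi),b(\varphi)])$. Then
$$G_0(\varphi_1)\,G_1(\varphi_2)\,G_0(\varphi_3)\cdots\;=\;G_1(\varphi_1)\,G_0(\varphi_2)\,G_1(\varphi_3)\cdots,$$
where each side has $\omega$ factors.

The case $w_0=X$, $w_1=Y$, $a=b=\sin$ is the universality of Uhrig's decoupling sequence [15], proved by Yang and Liu [16]. We use general $a,b$ to treat the two classes at different scales, and general $w_0,w_1$ to plant arbitrary rankings.

**Theorem 2 (Blind Corner).**

(a) Let $0<\alpha\le1/(200m^2)$ and $0<\beta\le1/(200n^2)$. For any block models $v_0,v_1$, there are $(m,n)$-twin block models that begin with $v_0[\alpha,\beta]$ and $v_1[\alpha,\beta]$, respectively.

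(b) If two $(m,n)$-twin block models begin with $X^\alpha$ and $Y^\beta$, respectively, then
$$m^2\alpha\cdot\min\{1,n^2\beta\}\le400\qquad\text{and}\qquad n^2\beta\cdot\min\{1,m^2\alpha\}\le400.$$

**Remark 3.** Take $v_0=XY$ and $v_1=YX$. Part (b) then shows that neither side of the corner in (a) can be enlarged by more than a constant factor, for any $m$ and $n$.

### 4.2 AUPRC of Twins

**Theorem 3 (AUPRC Gap).** For all $m,n\ge1$ and $\rho\ge1$, there are $(m,n)$-twin block models with
$$A(\mathsf M_0)-A(\mathsf M_1)\ \ge\ \Delta:=\frac1{25}\Big(m+3+\frac n{\sqrt\rho}\Big)^{-2}\ \asymp\ \min\{m^{-2},\rho n^{-2}\}.$$

**Corollary 1 (Limits of Post-processing).**

(a) Any procedure that observes only the label words of independent batches, even infinitely many, estimates AUPRC with expected absolute error at least $\Delta/2$ on some model.

(b) There are two score functions and two data distributions with the following property. Any learner that chooses between the functions, and sees only how each ranks independent batches, has expected excess AUPRC loss at least $\Delta/2$ under one of the distributions.

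(c) Let $\psi$ be a bounded Borel map from batches to $\mathbb R^k$, for any finite $k$. Let $\hat f(z,v)$ be bounded, Borel in $z$, and uniformly continuous in $v$, uniformly over $z$. Then
$$\sup_{\mathsf M}\Big|\mathbb E_{\mathsf M}\hat f\big(z,\mathbb E_{\mathsf M}\psi\big)-A(\mathsf M)\Big|\ge\Delta/2.$$

In (c), both $\psi$ and $\hat f$ may use the numerical scores. This two-level form describes SOPRC when its moving average is replaced by its limiting mean. The continuity hypothesis holds when the denominator of its loss is kept away from zero.

**Remark 4.** Accuracy $\epsilon$ in any of these settings forces $m+3+n/\sqrt\rho\ge(50\epsilon)^{-1/2}$. So the sizes $m\asymp\epsilon^{-1/2}$ and $n\asymp(\rho/\epsilon)^{1/2}$ from Thm. 1 cannot both be reduced by more than a constant factor. When $n\asymp\sqrt\rho\,m$, Thms. 1(b) and 3 show that the largest AUPRC gap between twins is $\asymp m^{-2}$. At this ratio, **averaging one statistic is as accurate as knowing the entire law of the ranked batch**, up to a constant.

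## 5 Conclusion & Future Work

We have determined the optimal bias of mini-batch AUPRC estimation, including its dependence on the prior and on the range of the estimator. We have also shown that ranked batches can hide a corner of order $m^{-2}\times n^{-2}$ of the ROC curve.

We have not determined the largest AUPRC gap between twins when $n/m$ is far from $\sqrt\rho$. Our bounds place it between the minimum and the sum of $m^{-2}$ and $\rho n^{-2}$, up to constants. The results are worst-case over score distributions, and they do not restrict methods that store raw scores or per-example state, such as [4]. Finally, the estimator (4) is a rank statistic, so gradient-based training would need a smooth version of it.

## A Related Work

### A.1 Batch Estimation of AUPRC

The closest result is the error analysis of Wen et al. [1, Prop. 2 and App. B]. It gives upper bounds for one estimator built from surrogate losses, under an assumption on its interpolation step. Ramzi et al. [3] call the difference between batch and global average precision the decomposability gap, and bound it using score calibration. Qi et al. [4] avoid it by keeping running estimates for each positive example.

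On the statistical side, Boyd et al. [5] compare estimators empirically. Jiang [6] proves asymptotic normality and worst-case variance bounds for the plug-in estimator. Krichene and Rendle [7] show that sampled ranking metrics can reverse comparisons between models, and propose corrected tables that trade bias for variance. Meivar and Avidan [8] extrapolate retrieval metrics with a fitted tail model. These works do not give the minimax bias.

### A.2 Origins of the Techniques

The link between bias and polynomial approximation is well known from entropy estimation [9, 10, 11], as is the logarithmic gain it provides. Bounds on Bernstein coefficients that are exponential in $d^2/k$ appear in [12]. Lemma 2 has no polynomial prefactor, which we need for constant $B$. Its proof uses the Durrmeyer eigenvalues [13] and their relation to the Legendre operator [14].

The product $S(w)$ is the truncated signature of a monotone path. Its reading as a law on words appears in [18]. Twins are a continuous analogue of strings with equal subsequence counts [19]. Lemma 3 extends [15, 16]. The extension to time-dependent generators in [17] is close in spirit to our use of general $a,b$. Our proof uses the classical idea of a Floquet normal form. The Ramsey reduction in Cor. 1(c) is a standard device [20].

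## B Proofs on the Optimal Bias

We use three classical inequalities [21].

- **Markov.** A polynomial of degree $d$ on an interval of length $\ell$ satisfies $\|q'\|_\infty\le2d^2\|q\|_\infty/\ell$.
- **Bernstein.** A trigonometric polynomial of degree $d$ satisfies $\|q'\|\le d\|q\|$ in $L^1$ and $L^\infty$. This also holds for values in a normed space, because M. Riesz's formula writes $q'$ as a combination of translates of $q$ with total absolute weight $d$.
- **Favard.** A smooth $2\pi$-periodic function $f$ is uniformly within $\frac\pi2d^{-r}\|f^{(r)}\|_\infty$ of a trigonometric polynomial of degree less than $d$.

### B.1 The Lower Bound

Assume $\epsilon\le1/80$, so that $L>2$.

**Lemma 4.** Let $G(p)=\sum_jg_j\binom kjp^j(1-p)^{k-j}$ with $|g_j|\le B$. Then $G$ is within $\epsilon$ on $[0,1]$ of a polynomial of degree at most $\min\{k,8\sqrt{kL}\}$.

*Proof.* The bound $k$ is trivial, so let $B<\infty$. Put $\bar G(\zeta)=G(\sin^2(\zeta/2))$. Since $|\sin(\zeta/2)|^2+|\cos(\zeta/2)|^2=\cosh(\operatorname{Im}\zeta)$, we have
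$$|\bar G(\zeta)|\le Be^{k(\operatorname{Im}\zeta)^2/2}.$$
Cauchy's estimate with radius $\sqrt{r/k}$ gives $|\bar G^{(r)}|\le B(ekr)^{r/2}$ on $\mathbb R$. Apply Favard's inequality with $r=\lceil L\rceil+1\le2L$ and $d=\lceil5\sqrt{kr}\rceil$. The error is at most $\frac\pi2Be^{-r}\le\epsilon$. The even part of the approximant does equally well, and it is a polynomial in $p$ of degree at most $5\sqrt{kr}$. ∎

**Lemma 5.** Let $0<x_0\le x_1$. Suppose that a polynomial $H$ of degree $d$ satisfies $H(0)=0$, $H(x_0)\ge1/5$, and $|H|\le1$ on $[x_0,x_1]$. Then $d^2\ge x_1/(10x_0)$.

*Proof.* Let $K=\max_{[0,x_0]}|H|\ge1/5$. Then $|H|\le5K$ on $[0,x_1]$. Markov's inequality and $H(0)=0$ give $K\le10d^2Kx_0/x_1$. ∎

**Proof of Theorem 1(a).** Put $u_0=40\epsilon\le1/2$. In each family below, the score intervals are fixed and only the masses vary.

*Negatives.* Consider $Y^pXY^{1-p}$ and put $u=\rho p$. Then
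$$1-A=\int_0^1\frac u{t+u}\,dt=u\log(1+1/u).$$
Conditioning on the number of negatives in the first block shows that $\mathbb E\hat f$ has the form in Lemma 4 with $k=n$. Hence some polynomial $G(u)$ of degree at most $\min\{n,8\sqrt{nL}\}$ is within $2\epsilon$ of $u\log(1+1/u)$ on $[0,\rho]$. The function
$$H(u)=\frac{2G(u)-G(2u)-G(0)}{2u}$$
is a polynomial with $H(0)=0$. On $[u_0,\rho/2]$ it is within $4\epsilon/u_0=0.1$ of $\log\frac{2u+2}{2u+1}$. This logarithm lies in $[0,\log2]$ and is at least $\log\frac32>0.4$ at $u_0$. Lemma 5 yields
$$\min\{n^2,64nL\}\ge\rho/(800\epsilon).$$

*Positives.* The model $Y^\theta X^pY^{1-\theta}X^{1-p}$ has AUPRC
$$A_\theta(p)=\int_0^p\frac t{t+\rho\theta}\,dt+\int_p^1\frac t{t+\rho}\,dt.$$
Thus $A_0(p)-A_{u_0/\rho}(p)=u_0\log(1+p/u_0)$. Apply Lemma 4 with $k=m$ for both values of $\theta$. This difference is then within $4\epsilon$ of a polynomial $G(p)$ of degree at most $\min\{m,8\sqrt{mL}\}$.

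The polynomial $H(p)=(G(2p)-G(p))/u_0$ vanishes at zero. On $[0,1/2]$ it is within $0.2$ of $\log\frac{u_0+2p}{u_0+p}$, which lies in $[0,\log2]$ and equals $\log\frac32$ at $u_0$. Lemma 5 yields
$$\min\{m^2,64mL\}\ge1/(800\epsilon).$$
These two inequalities prove (a). ∎

### B.2 The Upper Bound

**Proof of Lemma 1.** Put $f(\varphi,\vartheta)=\phi(\sin^2\varphi,\sin^2\vartheta)$, with $\phi(0,0)=0$. Fix a real even Schwartz function $k$ whose Fourier transform is supported in $[-1,1]$ and equals one near zero. It has integral one, and its first two moments vanish. Define
$$S_1f=\int f(\varphi+x/d,\vartheta)\,k(x)\,dx,\qquad S_2f=\int f\big(\varphi,\vartheta+x/(d\sqrt\rho)\big)\,k(x)\,dx.$$
Then $S_2S_1f$ is a trigonometric polynomial that is even and $\pi$-periodic in each variable. So it equals $p_d(\sin^2\varphi,\sin^2\vartheta)$ for a polynomial of the required bidegree.

Fix real $\varphi,\vartheta$ with $s=|\sin\varphi|>0$.

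- If $|\zeta-\varphi|\le s/4$, then $|\sin\zeta-\sin\varphi|<s/2$, so $\operatorname{Re}\sin^2\zeta>0$. Thus $f(\zeta,\vartheta)$ is analytic and bounded by $1$ on this disc.
- If $|\zeta-\vartheta|\le s/(2\sqrt\rho)$, then $\rho\operatorname{Re}\sin^2\zeta\ge-\rho\sinh^2(\operatorname{Im}\zeta)\ge-s^2/2$. Thus $f(\varphi,\zeta)$ is analytic and bounded by $2$ on this disc.

Suppose a function is bounded by $2$ on $\mathbb R$, and is analytic and bounded by $2$ on a disc of radius $R$ with real center. At every real displacement $x$, it differs from its quadratic Taylor polynomial by at most $C|x/R|^3$. For $|x|\le R/2$ this follows by summing the series, and otherwise by bounding each term separately.

Integrating against $k$ gives $|f-S_if|\le C\min\{1,(ds)^{-3}\}$ for $i=1,2$, uniformly in $\vartheta$. Since $f-S_2S_1f=(f-S_2f)+S_2(f-S_1f)$, after enlarging $C$ we get
$$\|p_d-\phi\|\le C\int_0^1\min\{1,(d^2t)^{-3/2}\}\,dt\le3Cd^{-2}.\qquad∎$$

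**Proof of Lemma 2.** Let $\mathcal Lq=-(x(1-x)q')'$. The $j$-th Legendre polynomial on $[0,1]$ is an eigenfunction of $\mathcal L$ with eigenvalue $j(j+1)$. For $j\le k$, it is also an eigenfunction of $\mathcal D_k$ [13], with eigenvalue
$$\frac{k!\,(k+1)!}{(k-j)!\,(k+j+1)!}=\prod_{i>k}\Big(1-\frac{j(j+1)}{i(i+1)}\Big).$$
The equality follows by telescoping. Hence, on polynomials of degree at most $k$,
$$\mathcal D_k^{-1}=\prod_{i>k}\Big(I-\frac{\mathcal L}{i(i+1)}\Big)^{-1}.\tag{5}$$

We claim that $\|\mathcal Lq\|\le28d^2\|q\|$ when $\mathcal L$ acts on either variable and $q$ has degree at most $d$ in that variable, where $d\ge1$. Write $\bar q(\varphi)=q((1-\cos\varphi)/2)$ in that variable.

In the variable $g$, we have $\mathcal Lq=-\bar q''-\frac12\cos\varphi\cdot q'$. Bernstein's and Markov's inequalities bound this by $2d^2\sup_g|q|$ for each $t$.

In the variable $t$, regard $q$ as taking values in the polynomials in $g$ with the supremum norm. Let $\|\cdot\|_1$ be the $L^1$ norm on $[0,2\pi]$. Then $\|q\|=\frac14\|\bar q\sin\varphi\|_1$ and $\overline{\mathcal Lq}\,\sin\varphi=-(\bar q'\sin\varphi)'$. Two applications of Bernstein's inequality give
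$$\|(\bar q'\sin\varphi)'\|_1\le(d+1)\big[(d+1)\|\bar q\sin\varphi\|_1+\|\bar q\|_1\big].$$
The Dirichlet kernel gives $\|\bar q\|_\infty\le\frac{2d+1}{2\pi}\|\bar q\|_1$. The set where $|\sin\varphi|<1/(4d+2)$ has measure at most $\pi/(2d+1)$, so it carries at most half of $\|\bar q\|_1$. Therefore $\|\bar q\|_1\le(8d+4)\|\bar q\sin\varphi\|_1$. The claim follows from $(d+1)(9d+5)\le28d^2$.

If $8d\le k+1$, the Neumann series shows that the $i$-th factor of (5) is within $56d^2/(i(i+1))$ of the identity in operator norm. These numbers sum to $56d^2/(k+1)$. Now apply $\|\prod(I+E_i)-I\|\le\exp(\sum\|E_i\|)-1$ to the factors for both variables. ∎

**Proof of Theorem 1(b).** Let $d=2^r$ be the least power of two with $C_1d^{-2}\le\epsilon$, so that $d^2\le4C_1/\epsilon$. Put $\kappa=56(1/m+\rho/n)$. For large enough $C$, the hypotheses give
$$m\ge8d,\qquad n\ge8d\sqrt\rho,\qquad\kappa d^2\le L/2.$$
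Let $q=\mathcal D^{-1}p_d$ and define $W$ by (4). Then $p_W=\mathcal Dq=p_d$, so the bias is at most $\epsilon$.

It remains to bound $\hat f_W$ when $B<\infty$. The $J_i$ are a permutation of $0,\dots,m-1$, and the densities of $U_0,\dots,U_{m-1}$ average to one. Hence
$$|\hat f_W|\le\frac1m\sum_j\mathbb E\sup_g|q(U_j,g)|=\|q\|.$$

Write $p_d=\sum_{l=0}^re_l$, where $e_0=p_1$ and $e_l=p_{2^l}-p_{2^{l-1}}$ for $l\ge1$. Lemma 1 gives $\|e_l\|\le5C_14^{-l}$. Applying Lemma 2 to each $e_l$,
$$\|q\|\le\|p_d\|+5C_1\sum_{l=0}^r4^{-l}\big(e^{\kappa4^l}-1\big).$$
The last summand is the largest, because $(e^x-1)/x$ is increasing. Thus
$$\|q\|\le1+\epsilon+5(r+1)\epsilon e^{L/2}=1+\epsilon+5(r+1)\sqrt{B\epsilon}.$$
Since $r=\mathcal O(\log(1/\epsilon))$, this is at most $1+\epsilon+\sqrt B/2\le B$ when $\epsilon_0$ is small enough. ∎

## C Proofs on Twin Rankings

### C.1 The Exchange Identity

**Proof of Lemma 3.** Call an $\mathcal A$-valued function *graded* if the coefficient of each word with $i$ letters $X$ and $j$ letters $Y$ is a trigonometric polynomial of degree at most $id_a+jd_b$. All these degrees are less than $\omega$. Products and translates of graded functions are graded. In particular, $H(\varphi)=G_0(\varphi)G_1(\varphi+h)$ is graded.

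We construct a graded $U$ and a constant $\Lambda\in\mathcal A$, both with coefficient one on the empty word, such that
$$U(\varphi)H(\varphi)=\Lambda\,U(\varphi+2h).\tag{6}$$
Proceed by induction on word length. The coefficient of a nonempty word $\sigma$ in (6) reads
$$U_\sigma(\varphi+2h)-U_\sigma(\varphi)+\Lambda_\sigma=R_\sigma(\varphi).$$
Here $R_\sigma$ is determined by $H$ and by coefficients of $U$ and $\Lambda$ on shorter words, and it has the degree allowed for $\sigma$. Take $\Lambda_\sigma$ to be its mean. Every other frequency $l$ of $R_\sigma$ satisfies $0<|l|<\omega$, so $e^{2ihl}\ne1$. We can therefore solve for $U_\sigma$ one frequency at a time.

The element $U(\varphi)$ is invertible because $U(\varphi)-1$ is nilpotent. Read the index of $G_j$ modulo two. Iterating (6) over a full period gives
$$\Pi(\varphi):=\prod_{j=0}^{2\omega-1}G_j(\varphi+jh)=U(\varphi)^{-1}\Lambda^\omega U(\varphi).$$

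Since $w_i$ is a palindrome and $a,b$ are odd, we have $G_i(2\pi-\varphi)=G_i(\varphi)^{-1}$ and $G_i(0)=G_i(\pi)=1$. In $\Pi(0)$, the factors $j$ and $2\omega-j$ thus cancel from the middle outwards. Hence $\Pi(0)=1$. It follows that $\Lambda^\omega=1$, and so $\Pi(\varphi)=1$ for every $\varphi$.

Now take $\varphi=h/2$. The first $\omega$ factors form $\prod_{j=1}^\omega G_{j-1}(\varphi_j)$. The remaining factors are $G_j(2\pi-\varphi_j)=G_j(\varphi_j)^{-1}$ for $j=\omega,\dots,1$, in that order. Thus
$$\prod_{j=1}^\omega G_{j-1}(\varphi_j)=\prod_{j=1}^\omega G_j(\varphi_j).\qquad∎$$

### C.2 The Blind Corner

**Lemma 6.** For each even $d\ge2$ there is a polynomial $\Phi_d$ of degree $d$, increasing and concave on $[0,1]$, such that $\Phi_d(0)=\Phi_d'(1)=0$, $\Phi_d(1)=1$, and
$$\Phi_d'(0)\ge(d+1)^2/\pi^2,\qquad\Phi_d(x)\ge\Phi_d'(0)\,x(1-d^2x)\quad(0\le x\le1).$$

*Proof.* Let $x_1$ be the least zero of the Legendre polynomial $\ell$ of degree $d/2$ on $[0,1]$. Bruns' inequality [22, Thm. 6.21.2] gives $x_1\le\sin^2(\pi/(d+1))$. Put $q=\ell/(x-x_1)$. Orthogonality gives $\int_0^1xq^2=x_1\int_0^1q^2$.

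Define $\Phi_d$ by $\Phi_d''=-q^2/\int_0^1xq^2$ and $\Phi_d(0)=\Phi_d'(1)=0$. Then $\Phi_d(1)=1$ and $\Phi_d'(0)=1/x_1$. Markov's inequality gives $|\Phi_d''|\le2d^2\Phi_d'(0)$, which yields the last claim. ∎

**Block lengths.** For $\omega\ge8$ and $h=\pi/\omega$, put
$$\tau(\varphi)=\frac12\Big(1-\frac{\cos\varphi}{\cos(h/2)}\Big),\qquad\tau_j=\tau\big((j+\tfrac12)h\big).$$
Then $0=\tau_{-1}=\tau_0<\tau_1<\dots<\tau_{\omega-1}=\tau_\omega=1$, and
$$\tau_j+\tau_{j-1}=2\sin^2(jh/2),\qquad\tau_j-\tau_{j-1}=\sin(jh)\tan(h/2).\tag{7}$$
In particular, $4.8\,\omega^{-2}\le\tau_1\le5\,\omega^{-2}$. By Lemma 6,
$$\Phi_d(\tau_1)\ge3.3\,\Phi_d'(0)/\omega^2\qquad\text{if }\omega\ge4d.\tag{8}$$

For a polynomial $\Phi$ that is increasing on $[0,1]$ with $\Phi(0)=0$, let
$$a_\Phi(\varphi)=\Phi(\tau(\varphi+h))-\Phi(\tau(\varphi-h)).$$
This is an odd trigonometric polynomial of degree at most $\deg\Phi$. For $1\le j\le\omega$, its values $a_\Phi(\varphi_j)=\Phi(\tau_j)-\Phi(\tau_{j-2})$ are nonnegative. They sum to $\Phi(1)$ over odd $j$, and also over even $j$.

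**Proof of Theorem 2.** (a) Take $\omega=8mn$, $\Phi=\Phi_{2n}$ and $\Psi=\Phi_{2m}$. By (8),
$$\Phi(\tau_1)\ge\frac{3.3\cdot4n^2}{64\pi^2m^2n^2}\ge\frac1{50m^2},\qquad\text{and likewise}\qquad\Psi(\tau_1)\ge\frac1{50n^2}.$$
Thus $\lambda=\alpha/\Phi(\tau_1)$ and $\lambda'=\beta/\Psi(\tau_1)$ are at most $1/4$.

Let $w_i$ be $v_i$ followed by its reversal. Apply Lemma 3 with $a=\lambda a_\Phi$ and $b=\lambda'a_\Psi$, which is allowed because $md_a+nd_b=4mn<\omega$. We obtain two block words with nonnegative exponents and equal $S$. They begin with $v_0[\alpha,\beta]$ and $v_1[\alpha,\beta]$. Each has total $X$-mass $4\lambda$ and total $Y$-mass $4\lambda'$. Appending $X^{1-4\lambda}Y^{1-4\lambda'}$ to both gives the twins.

(b) Let $d\in\{m,m+1\}$ be even. Then $\mu=-\Phi_d''/\Phi_d'(0)$ is a probability density on $[0,1]$ of degree at most $m-1$. Its mean is $1/\Phi_d'(0)\le\pi^2/m^2$.

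Let $\Psi=\Phi_{d'}$ with $d'\in\{n-1,n\}$ even, or $\Psi(g)=g$ if $n=1$. Lemma 6 at $x=\min\{\beta,1/(2n^2)\}$ gives $\Psi(\beta)\ge\min\{1,n^2\beta\}/40$. This bound is trivial for $n=1$.

By (3), twins have the same value of $\mathbb E_{s\sim P}[\mu(T(s))\Psi(F(s))]$. In the first model, $F=0$ whenever $T<\alpha$, so this value is at most $\int_\alpha^1\mu\le\pi^2/(m^2\alpha)$. In the second, $F\ge\beta$ at every positive, so it is at least $\Psi(\beta)$. This proves the first inequality. Exchanging the classes proves the second. ∎

### C.3 The AUPRC Gap

**Proof of Theorem 3.** Let $d\ge2$ be the least even integer with $(d+1)^2\ge\pi^2\rho/2$. Then $d\le3\sqrt\rho$. This is clear for $d=2$, and otherwise $d\le\frac43(d-1)<\frac43\pi\sqrt{\rho/2}$.

Choose $\lambda\le1$ so that $\Phi=\lambda\Phi_d$ has $\Phi'(0)=\rho/2$. Put $\omega=(m+3)d+n$. Apply Lemma 3 with $w_0=X$, $w_1=Y$, $a=a_\Phi$ and $b=a_{\mathrm{id}}$, and append $X^{1-\lambda}$ to both sides. This gives twins $\mathsf M_0$ and $\mathsf M_1$, where $\mathsf M_0$ begins with $X$.

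*Step 1: an alternating sum.* Let $I_j=[\tau_{j-1},\tau_j]$ for $1\le j<\omega$. For odd $j$, a positive with recall in the interior of $\Phi(I_j)$ has $F=\tau_{j-1}$ in $\mathsf M_0$ and $F=\tau_j$ in $\mathsf M_1$. For even $j$ these values are exchanged. The appended block contributes equally to both models. Therefore
$$A(\mathsf M_0)-A(\mathsf M_1)=\sum_{j=1}^{\omega-1}(-1)^{j-1}c_j,$$
where, with $r(x)=\Phi(x)/(\rho x)$,
$$c_j=\int_{\Phi(I_j)}\Big(\frac t{t+\rho\tau_{j-1}}-\frac t{t+\rho\tau_j}\Big)dt=\iint_{I_j^2}\Phi'(x)\,\frac{r(x)x}{(r(x)x+y)^2}\,dx\,dy.$$
By concavity, $\Phi'$ and $r$ are nonincreasing, and $r\le1/2$.

*Step 2: $c_j\ge c_{j+1}$ for $3\le j\le\omega-2$.* By (7), $I_j=\mu_j\cdot[1-\eta_j,1+\eta_j]$, where
$$\mu_j=\sin^2\frac{jh}2,\qquad\eta_j=\frac{\tan(h/2)}{\tan(jh/2)}\le\frac1j,\qquad\frac{|I_j|^2}{\mu_j}=4\cos^2\frac{jh}2\,\tan^2\frac h2.$$
Both $\eta_j$ and $|I_j|^2/\mu_j$ decrease with $j$.

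For $j\ge3$ we have $x\le2y$ on $I_j^2$. So $rx/(rx+y)^2$ is nondecreasing in $r\in[0,1/2]$ there. Freezing $\Phi'$ and $r$ at the common endpoint $\tau_j$ of $I_j$ and $I_{j+1}$ gives
$$c_j\ge\Phi'(\tau_j)\frac{|I_j|^2}{\mu_j}\Gamma(\eta_j),\qquad c_{j+1}\le\Phi'(\tau_j)\frac{|I_{j+1}|^2}{\mu_{j+1}}\Gamma(\eta_{j+1}).$$
Here, with $r=r(\tau_j)$ and with $\xi,\zeta$ independent and uniform on $[-1,1]$,
$$\Gamma(\eta)=\frac r{(1+r)^2}\,\mathbb E\frac{1+\eta\xi}{(1+\eta Z)^2},\qquad Z=\frac{r\xi+\zeta}{1+r}.$$

It suffices to show that $\Gamma$ is nondecreasing on $[0,1)$. Expand the expectation in powers of $\eta$. The odd coefficients vanish by symmetry. For even $l\ge2$, the coefficient of $\eta^l$ is
$$\mathbb EZ^l+\frac l{1+r}\,\mathbb E\big[(\zeta-\xi)Z^{l-1}\big].$$
Let $Z'$ be $Z$ with $\xi$ and $\zeta$ exchanged. The last expectation equals $\frac12\mathbb E[(\zeta-\xi)(Z^{l-1}-Z'^{\,l-1})]$. It is nonnegative, because $l-1$ is odd and $Z-Z'=\frac{1-r}{1+r}(\zeta-\xi)$. This proves Step 2, so the alternating sum is at least $c_1-c_2$.

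*Step 3: the first two terms.* Let $t_1=\Phi(\tau_1)$ and $u_1=\rho\tau_1\ge2t_1$. Then
$$c_1=\int_0^{t_1}\frac{u_1}{t+u_1}\,dt\ge2t_1\log\tfrac32>0.81\,t_1.$$
Since $\eta_2\le1/2$, we have $\tau_2\le3\tau_1$, and concavity gives $|\Phi(I_2)|\le2t_1$. The integrand of $c_2$ is at most
$$\frac t{t+u_1}-\frac t{t+3u_1}=\frac{2u_1t}{t^2+4u_1t+3u_1^2}\le2-\sqrt3.$$
So $c_2<0.54\,t_1$. Finally, (8) and $\omega\le3\sqrt\rho\,(m+3+n/\sqrt\rho)$ give
$$A(\mathsf M_0)-A(\mathsf M_1)\ge\frac{t_1}4\ge\frac{3.3\,\rho}{8\,\omega^2}\ge\Delta.\qquad∎$$

### C.4 Consequences for Algorithms

**Proof of Corollary 1.** Let $\mathsf M_0,\mathsf M_1$ be the twins of Thm. 3. By exchangeability within each class, the permutation that sorts a batch also has the same law under both.

(a) The output has the same law under both models, and its two absolute errors sum to at least $\Delta$.

(b) Let the input be $(x_0,x_1)$, and let the score functions be its two coordinates. Given the label, make the coordinates independent. They follow $(\mathsf M_0,\mathsf M_1)$ in the first distribution and $(\mathsf M_1,\mathsf M_0)$ in the second. The two rankings of a batch have the same joint law in both cases. So in one case the learner picks the worse function with probability at least $1/2$.

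(c) Let $\chi$ be a bounded Borel map from batches to a finite-dimensional space with the maximum norm, and let $\gamma>0$. We first relocate the scores of the twins, preserving their AUPRC, so that the two means of $\chi$ differ by at most $3\gamma$.

Consider the intervals $(2^{-i},2^{1-i})$ for $i\ge1$. Given $m+n$ of them in decreasing order, there are $(m+n)!$ ways to assign the batch positions to them. For each assignment, record the mean of $\chi$ under independent uniform scores, rounded to multiples of $\gamma$. This colors the $(m+n)$-sets of intervals with finitely many colors. By Ramsey's theorem, some infinite family of intervals is monochromatic.

Realize each twin by spreading each of its blocks evenly over $R$ successive intervals of this family. Its AUPRC and its ranking law are unchanged. Two batch scores share an interval with probability at most $(m+n)^2/R$. When none do, the mean of $\chi$ given the interval of each score is within $\gamma$ of a fixed function of the ranking. For large $R$, the two means of $\chi$ therefore differ by at most $3\gamma$.

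Now fix $\delta>0$. Choose $\gamma\le\delta$ so that moving $v$ by at most $4\gamma$ changes $\hat f(z,v)$ by at most $\delta$. Let $v_1,\dots,v_s$ be a $\gamma$-net of a ball containing the range of $\psi$, and take
$$\chi=\big(\psi,\hat f(\cdot,v_1),\dots,\hat f(\cdot,v_s)\big).$$
The two means of $\psi$ lie within $4\gamma$ of a common net point. Hence the two objectives differ by at most $2\delta+3\gamma\le5\delta$. One of them has error at least $(\Delta-5\delta)/2$, and $\delta$ is arbitrary. ∎
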